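# Retrieve-Then-Tilt: The Minimax Cost of Unlearning in Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much retained data is needed to unlearn from a generative model as accurately as retraining. A model is trained on $N$ examples, about $m$ of which come from a distribution to be forgotten, and the required correction lies in an arbitrary class of log-cardinality $d\le m$. The unlearner receives the frozen model, the forget set, $s$ uniformly sampled retain examples, and $n$ more that it retrieves by content. We prove that the minimax squared Hellinger error is, up to absolute constants,
$$\frac{d}{\,s+N\min\{1,\sqrt{(n+d)/m}\}\,}.$$
When $m\gg d$, matching the retraining rate $d/N$ therefore takes $\Theta(N)$ uniformly sampled examples but only $\Theta(m)$ retrieved ones. The retrieval rate is attained by **Retrieve-Then-Tilt (RTT)**, which makes one query, tolerates an inexact base model, and has no dependence on the sharpness of the forget distribution. The lower bound covers adaptive queries and training procedures that store up to order $dN/m$ bits in advance. We also determine the minimax rate when the released model must be certified indistinguishable from a retrained one.

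## 1 Introduction

Generative models are trained on data that may later have to be withdrawn. Retraining on the retain set $\mathcal D_r$ removes the influence of the forget set $\mathcal D_f$, but its cost scales with the whole corpus. *Machine unlearning* seeks the same outcome at a cost that scales with the data being removed.

Block, Mohri, Mokhtari and Shakkottai [BMMS26] gave this problem a statistical formulation. The base model has learned a mixture $p=(1-\gamma)p_r+\gamma p_f$ of retain and forget distributions, and the goal is to recover $p_r$. They freeze the model, tilt it by a classifier that separates retain from forget examples, and bound the unlearning error by the classifier's excess risk. This leaves open what it costs to make that risk as small as the error of retraining. In practice the classifier sees the forget set and a random subsample of the retain set. Can any method with this information match retraining? If not, what access to the retain set is needed?

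**Contributions.** We answer both questions for arbitrary finite classes, without convexity or smoothness assumptions. Write $m=\gamma N$, and let $d$ be the log-cardinality of the class.

We first show that $O(m)$ retain examples suffice. RTT fits a pilot classifier without retain data, retrieves examples only where the pilot says that the forget component dominates, and refits there (Theorem 3.1). For every generative model class that fits the original and retain distributions, this recovers the rate $d/N$ of retraining, with no further assumption on $p_f$. If the class also fits $p_f$, the whole procedure trains on $O(m)$ examples, real or generated (Theorem 3.2).

Our main result is the full tradeoff between error, uniform samples and retrieved examples (Theorem 3.3). In the worst case, uniform samples help only when there are enough of them to learn $p_r$ from those samples alone. Retrieval obeys a square-root law and reaches the retraining rate at $n\asymp m$.

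Finally, we ask for a released model that no test can tell from a retrained one, even given its weights and the deleted data. For a frozen base model and $m\lesssim n\le N$, the minimax rate becomes $\min\{d^2/N,\ d/n\}$ (Theorem 3.4).

### 1.1 Related Work

Sharp rates for unlearning are known mainly for convex losses [SAKS21, RKL26]. The closest result is that of Xie, Zhang and Li [XZL26], who find the minimax rate for well-conditioned least squares given the pretrained estimator, the forget set and a uniform retain subsample. There a small subsample can match retraining. Theorem 3.3 shows that this fails for general classes.

Memory lower bounds are known for reproducing the result of retraining under worst-case deletions [CGRSS25, RSS26]. Ours concerns the weaker goal of estimating $p_r$, with random requests and adaptive access to the retain set. Its proof uses Assouad's construction [Yu97] and the multi-instance method for removing advice; see [CGLQ20]. Gunn [Gun26] shows that post hoc certificates must use some property of the training algorithm. The property we use is accuracy.

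The idea of sampling the majority class where a pilot predicts the rare class is local case-control sampling, due to Fithian and Hastie [FH14]; see also [WZW21]. Those analyses are asymptotic and parametric. Retain examples near the forget set have been used empirically in LLM unlearning [CRLC24, Con+26]. Our two losses are versions of least-squares density-ratio fitting [KHS09] and noise-contrastive estimation [GH12]. Contrasting the base model with a model fitted to the forget set appears in [ER23], and our likelihood bounds follow [Zha06].

**Notation.** Densities are taken with respect to any σ-finite measure on a domain $\mathcal Z$. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\kappa(a,b)=a\ln(a/b)-a+b$. The symbols $\wedge,\vee$ denote minimum and maximum, and $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

## 2 Proposed Method: Retrieve-Then-Tilt

### 2.1 Probabilistic Formulation

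We use the data model of [BMMS26]. The pairs $(Z_i,S_i)_{i\le N}$ are i.i.d. With known probability $\gamma\in(0,1/2]$ we have $S_i=0$ and $Z_i\sim p_f$. Otherwise $S_i=1$ and $Z_i\sim p_r$. The two groups form $\mathcal D_f$ and $\mathcal D_r$, and $m=\gamma N$. The posterior $f^*(z)=\mathbb P(S=1\mid Z=z)$ satisfies
$$pf^*=(1-\gamma)p_r,\qquad p(1-f^*)=\gamma p_f .$$

The base model is a density $p_0$. It need not equal $p$, and it may depend on the data in any way. The unlearner receives $p_0$ and $\mathcal D_f$, and has two kinds of access to $\mathcal D_r$.

- **Replay** with budget $s\in[0,N]$ returns each retain example independently with probability $s/N$.
- **Retrieval** takes a filter $a:\mathcal Z\to[0,1]$ and returns each retain example $z$ not yet returned, independently with probability $a(z)$. The unlearner may submit finitely many filters, chosen adaptively. It has budget $n$ if the expected total number retrieved is at most $n$ on every instance.

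### 2.2 RTT Procedure

Let $\mathcal F$ be a class of functions $\mathcal Z\to[0,1]$, fixed before the data are drawn, with $\ln|\mathcal F|\le d$ and $d\ge1$. For example, $d$ can be the number of bits in a classifier's parameters. Fix a threshold $t\in(0,1/2]$.

**Pilot Training.** Draw a sample $X$ of $N$ points from $p_0$. Let $\tilde f\in\mathcal F$ minimize
$$J(f)=\sum_{z\in X}(1-f(z))^2-2\sum_{z\in\mathcal D_f}(1-f(z)).$$

**Retrieval.** Set $R=\{z:\tilde f(z)\le t\}$. Submit the filter $t\mathbf 1_R$ and call the result $X^+$.

**Local Classifier Training.** Draw a Poisson$(t^2N)$ number of points from $p_0$, and let $X^-$ be those in $R$. Let $\check f\in\mathcal F$ minimize
$$L_R(f)=\sum_{z\in X^+}\ln\Big(1+\frac t{f(z)}\Big)+\sum_{z\in X^-}\ln\Big(1+\frac{f(z)}t\Big).\tag{1}$$
This is the cross-entropy loss of the prediction $f/(f+t)$.

**Tilted Inference.** Output $\hat p_r\propto p_0\hat f$, where $\hat f=\check f\wedge t$ on $R$ and $\hat f=\tilde f$ elsewhere. If $\int p_0\hat f=0$, output $p_0$.

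The forget set determines $f^*$ up to a small additive error. This is enough wherever $f^*$ is not small. Where $f^*$ is small, retain examples are needed, but that region contains few of them. The set $R$ holds roughly $tm$ retain examples at most, and we retrieve a fraction $t$ of these.

### 2.3 Implementation for Generative Model Classes

Let $\mathcal P$ be a fixed class of densities with $\ln|\mathcal P|\le d$ and $p_0\in\mathcal P$. An example is the set of distributions over token sequences given by one architecture at finite precision. We use the classifiers
$$\mathcal F_{\mathcal P}=\{1\wedge(1-\gamma)q/q' : q,q'\in\mathcal P\},\qquad 0/0:=0 .$$

This setting also admits a cheaper **generative pilot**. Let $\hat p_f\in\mathcal P$ maximize the likelihood of $\mathcal D_f$, and put
$$\tilde f=(1-\gamma\hat p_f/p_0)_+,\tag{2}$$
with $\tilde f=0$ where $p_0=0$. On $R$ we then have $p_0\le2\gamma\hat p_f$. We can therefore generate $X^-$ exactly by drawing Poisson$(2t^2m)$ points from $\hat p_f$ and keeping each with probability $\mathbf 1_R\,p_0/(2\gamma\hat p_f)$.

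To sample from $\hat p_r$, generate a whole sequence $z\sim p_0$ and accept it with probability $\hat f(z)$.

## 3 Theoretical Guarantees

### 3.1 Unlearning Metrics

Our main metric is $H^2(\hat p_r,p_r)$. It controls both lost utility and the generation of forgotten content, since every event $A$ satisfies
$$\big|\sqrt{\hat p_r(A)}-\sqrt{p_r(A)}\big|\le H(\hat p_r,p_r).$$
It is at most the Retain Error $\mathrm{KL}(p_r\|\hat p_r)$ of [BMMS26], so our lower bounds apply to that metric too.

The benchmark is retraining by maximum likelihood over $\mathcal P$. Its expected error is at most $\min_{q\in\mathcal P}\mathrm{KL}(p_r\|q)+4d/N$ (Lemma A.4).

We measure the error of the base model and of the classifier class by
$$\epsilon_0=\mathbb E\,H^2(p_0,p),\qquad \alpha=\min_{f\in\mathcal F}\int p\,\kappa(f^*,f).$$
The excess cross-entropy of $f$ equals $\int p\,[\kappa(f^*,f)+\kappa(1-f^*,1-f)]$, so $\alpha$ is at most the best excess risk in $\mathcal F$.

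### 3.2 Unlearning Guarantees: Matching Retraining

**Theorem 3.1.** *Let $\epsilon=\epsilon_0+\alpha+d/N$. For every $t\in(0,1/2]$, RTT satisfies*
$$\mathbb E\,H^2(\hat p_r,p_r)\lesssim\frac{\epsilon}{t},\qquad \mathbb E|X^+|+\mathbb E|X^-|\lesssim t^2m+N\epsilon .$$
*Tilting by the pilot alone uses no retain data and has expected error $\lesssim\sqrt{\gamma\epsilon}+\epsilon$. If $p_0=p$, replacing either tilt by its maximum with $1/N$ gives the same bound on the expected Retain Error, up to a factor $\ln(2N)$.*

When $\epsilon\le\gamma$, the choice $t=1/2$ gives error $O(\epsilon)$ from $O(m)$ retain examples. When $\epsilon>\gamma$, the base model already has error $O(\epsilon)$, because $H^2(p,p_r)\le2\gamma$. The base model enters only through its samples and its accuracy, so $d$ measures only the classifier.

**Theorem 3.2.** *Let $\ln|\mathcal P|\le d$ and $p_0\in\mathcal P$, and run RTT with $\mathcal F_{\mathcal P}$.*

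*(a) For every forget distribution, the bounds of Theorem 3.1 hold with*
$$\epsilon=\epsilon_0+\min_{q\in\mathcal P}\mathrm{KL}(p_r\|q)+\frac dN .$$

*(b) With the generative pilot (2), they hold after adding $\gamma\min_{q\in\mathcal P}\mathrm{KL}(p_f\|q)$ to $\epsilon$. The procedure then consists of two training runs, and the expected total number of real and generated examples is $O(m+N\epsilon)$.*

Part (a) removes the assumption that a good classifier exists. Up to a constant, the error of unlearning is the error of the original model plus the bound for retraining.

### 3.3 Unlearning Guarantees: The Minimax Rate

Fix $N,\gamma,d$. An *instance* for $\mathcal F$ is a data distribution with $f^*\in\mathcal F$, together with a base model satisfying $\epsilon_0\le d/N$. Define
$$\mathfrak R(s,n)=\sup_{\mathcal Z,\ \ln|\mathcal F|\le d}\ \ \inf_{\text{unlearners with budgets }s,n}\ \ \sup_{\text{instances}}\ \mathbb E\,H^2(\hat p_r,p_r).$$

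**Theorem 3.3.** *Suppose $\gamma\le2^{-10}$ and $2\ln N\le d\le m$. For all $s\in[0,N]$ and $n\ge0$,*
$$\mathfrak R(s,n)\asymp\frac{d}{s+\tau N},\qquad \tau=\min\Big\{1,\sqrt{\frac{n+d}{m}}\Big\}.$$
*The lower bound holds even if $p_0=p$ and the unlearner also receives an arbitrary message of $\lfloor d/(1024\gamma)\rfloor$ bits, computed from $Z_1,\dots,Z_N$ before the request arrives.*

The main special cases are as follows.

| Access to the retain set | Minimax error |
|---|---|
| None | $\sqrt{md}/N$ |
| $s$ replayed examples | $\min\{d/s,\ \sqrt{md}/N\}$ |
| $n$ retrieved examples, $d\le n\le m$ | $(d/N)\sqrt{m/n}$ |
| The whole retain set | $d/N$ |

Unlearning thus matches retraining if and only if $s\gtrsim N$ or $n+d\gtrsim m$. The second row limits every method that uses the base model, the forget set and a uniform retain subsample. This includes fine-tuning objectives and classifier guidance at any temperature.

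The message allows training to prepare for unlearning by storing checkpoints or statistics, up to order $1/\gamma$ times the size of a classifier. For example, take $d=2\ln N$ and $m=Kd$ with $K$ a large constant. Then $O(\ln N)$ retrieved examples give error $O(d/N)$. Without retrieval the error is $\Omega(\sqrt K\,d/N)$, even with $N/\sqrt K$ replayed examples and order $N/K$ stored bits.

The hard instances contain a faint retain component underneath the forget distribution. Their densities $p,p_r,p_f$ number at most $e^d$ in total, so the lower bound also applies in the setting of Theorem 3.2.

### 3.4 Unlearning Guarantees: Certified Release

A small Hellinger error constrains generated samples. It does not constrain an auditor who inspects likelihoods or weights. For that we need a stronger notion.

Call an instance *admissible* for $\mathcal P$ if $p_r,p_0\in\mathcal P$ and $\epsilon_0\le d/N$. An unlearner with output $\hat q$ is *$\beta$-certified* if there is a randomized algorithm $\mathcal A$ such that, on every admissible instance, the laws of
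$$(\mathcal D_r,\mathcal D_f,p_0,\hat q)\quad\text{and}\quad(\mathcal D_r,\mathcal D_f,p_0,\mathcal A(\mathcal D_r))$$
are within total variation distance $\beta$. Here there is no stored message, and replay is counted as retrieval with a constant filter.

**Theorem 3.4.** *There is an absolute constant $C\ge1$ such that the following holds for $d\le m$, $Cm\le n\le N$ and $0<\beta\le1/8$. Every class with $\ln|\mathcal P|\le d$ has a $\beta$-certified unlearner with budget $n$ and output in $\mathcal P$ such that, on all admissible instances,*
$$\mathbb E\,H^2(\hat q,p_r)\lesssim\min\Big\{\frac{d^2}{\beta^2N},\ \frac dn\Big\}.$$
*For some such class, every $\beta$-certified unlearner with budget $n$ has error $\gtrsim\min\{d^2/N,\ d/n\}$ on an admissible instance.*

The certificate covers every statistic of the released model, including membership tests and the Forget Error of [BMMS26], however concentrated $p_f$ is. The upper bound combines RTT with Gaussian output perturbation, a standard tool for certification [SAKS21]. For constant $\beta$ the bounds match, so the extra factor $d$ is unavoidable when $n\le N/d$ and only the accuracy of the base model is known.

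## 4 Conclusion

Generative unlearning can match the rate of retraining with a number of retain examples proportional to the forget set. In general those examples must be selected by content, and a single query selects them optimally.

Our cost model counts examples returned and trained on. Without an index, evaluating the filter still takes a forward pass over the retain set. We also assume exact empirical minimization and requests drawn from the mixture model. The lower bounds are worst-case over classes, so particular classes may be easier. We have not evaluated RTT empirically.

## Appendix A Proofs

### A.1 Supporting Lemmas

Write $\Delta=|\sqrt{p_0}-\sqrt p|$ and $h_0=\int\Delta^2$, so that $\mathbb Eh_0=\epsilon_0$. We may assume $\alpha<\infty$. Let $f_\circ\in\mathcal F$ attain $\alpha$. We use four elementary facts.

**(F1)** If $\mathbb Ee^{Y_j}\le1$ for all $j$ in a finite set $I$, then $\mathbb E\max_jY_j\le\ln|I|$, by Jensen's inequality.

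**(F2)** Say that a sample has *intensity* $\lambda$ if it is a Poisson process with intensity $\lambda$, or if each of $N$ independent trials contributes a point with sub-probability density $\lambda/N$. For such a sample and any $v\ge0$, we have $\mathbb E\prod_z v(z)\le\exp\int\lambda(v-1)$.

**(F3)** Since $|p_0-p|\le2\sqrt p\,\Delta+\Delta^2$, for all real $x$ and $\omega>0$,
$$|p_0-p|\,|x|\le\omega px^2+(\omega^{-1}+|x|)\Delta^2 .$$
The same holds with any density in place of $p_0$.

**(F4)** We have $\kappa(a,b)\ge(\sqrt a-\sqrt b)^2$ and $\kappa(a,b)\ge a\,(\ln\frac a{4b})_+$. For $a,b\in[0,1]$, also $(a-b)^2\le4(\sqrt a-\sqrt b)^2$.

**Lemma A.1 (Tilting).** *For any $f:\mathcal Z\to[0,1]$, the estimate $\hat p_r\propto p_0f$ satisfies*
$$H^2(\hat p_r,p_r)\le16h_0+16\int p(\sqrt f-\sqrt{f^*})^2 .$$

*Proof.* In $L^2$, let $x=\sqrt{p_0f}$ and $y=\sqrt{pf^*}$. Then $\|y\|^2\ge1/2$ and $\|x-y\|^2\le2h_0+2\int p(\sqrt f-\sqrt{f^*})^2$. The normalized vectors are at distance at most $2\|x-y\|/\|y\|$. If $x=0$, this bound equals $2$ and holds for any output. ∎

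**Lemma A.2 (Pilot Error).** *The error $\nu=\int p(\tilde f-f^*)^2$ of the minimizer of $J$ satisfies $\mathbb E\nu\le12\alpha+264\epsilon_0+64d/N$.*

*Proof.* Fix $f\in\mathcal F$. Put $x=f^*-f$ and $w=(1-f)^2-(1-f^*)^2$. Then $w=x^2+2(1-f^*)x$ and $|w|\le1\wedge2|x|$, and
$$J(f)-J(f^*)=\sum_Xw-2\sum_{\mathcal D_f}x .$$
Let $\lambda=\pm1/32$. Use $|e^{\lambda w}-1|\le2|\lambda w|$, apply (F3) to $2w$ with $\omega=1/64$, and use $e^y\le1+y+y^2$ for $|y|\le1$. This gives
$$\int p_0(e^{\lambda w}-1)\le\int p\Big(\lambda w+4\lambda^2x^2+\frac{|\lambda|}4x^2\Big)+66|\lambda|h_0,$$
$$\int p(1-f^*)(e^{-2\lambda x}-1)\le\int p\big(-2\lambda(1-f^*)x+4\lambda^2x^2\big).$$
Apply (F2) first to $X$, conditionally on the data and $p_0$, and then to $\mathcal D_f$. Since $8\lambda^2=|\lambda|/4$,
$$\mathbb E\exp\big(\lambda[J(f)-J(f^*)]-66|\lambda|Nh_0\big)\le\exp\Big(N\big(\lambda+\tfrac{|\lambda|}2\big)\int px^2\Big).$$
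With $\lambda=-1/32$, (F1) yields
$$\tfrac N2\,\mathbb E\nu\le\mathbb E[J(\tilde f)-J(f^*)]+66N\epsilon_0+32d .$$
With $\lambda=1/32$, Jensen's inequality and (F4) yield $\mathbb E[J(f_\circ)-J(f^*)]\le6N\alpha+66N\epsilon_0$. Finally, $J(\tilde f)\le J(f_\circ)$. ∎

**Lemma A.3 (Local Classifier Error).** *Let $t,\pi\in(0,1]$ and $M=\pi N$. Let $R$ be a random member of a fixed collection of at most $e^d$ sets. Using fresh randomness, let $X^+$ contain each retain example in $R$ with probability $\pi$, and let $X^-$ be Poisson with intensity $Mtp_0\mathbf 1_R$. Then the minimizer of (1) satisfies*
$$\mathbb E\int_Rp\Big(\sqrt{\check f\wedge t}-\sqrt{f^*\wedge t}\Big)^2\le8\Big(14\alpha+8\epsilon_0+\frac{5d}M\Big).$$

*Proof.* Generate both samples on all of $\mathcal Z$ and then restrict them to $R$. This defines $G_R(f)=L_R(f)-L_R(f^*)$ for all sets in the collection at once. Note that $L_R(f^*)$ is almost surely finite.

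For a fixed $R$ and fixed $u,v\ge0$ with $v$ bounded, apply (F2) to $X^-$ conditionally on $p_0$ and $X^+$, and then to $X^+$:
$$\mathbb E\Big[e^{-Mt\int_R(p_0-p)(v-1)}\prod_{X^+}u\prod_{X^-}v\Big]\le\exp\Big(M\int_Rp\,[f^*(u-1)+t(v-1)]\Big).\tag{3}$$
Values of $u$ on $\{f^*=0\}$ are irrelevant. Write $\phi_f=f/(f+t)$ and
$$A_f=(f^*+t)\big(\sqrt{\phi_f}-\sqrt{\phi_{f^*}}\big)^2 .$$

*Lower bound on the loss.* Take $u=\sqrt{\phi_f/\phi_{f^*}}$ and $v=\sqrt{(f^*+t)/(f+t)}$. The two products in (3) multiply to $e^{-G_R(f)/2}$, and
$$f^*(u-1)+t(v-1)=-\tfrac12\big[A_f+t(v-1)^2\big].$$
Since $t|v-1|\le1$, (F3) with $\omega=1/2$ gives $t|p_0-p||v-1|\le\frac12pt(v-1)^2+3\Delta^2$. Hence
$$\mathbb E\exp\Big(-\tfrac12G_R(f)+\tfrac M2\int_RpA_f-3Mh_0\Big)\le1 .$$
Applying (F1) over all pairs $(R,f)$, we get
$$M\,\mathbb E\int_RpA_{\check f}\le\mathbb EG_R(\check f)+6M\epsilon_0+4d.\tag{4}$$

*Upper bound on the loss.* Let $g=f_\circ\vee(f^*/4)$. Comparing the terms of (1) gives
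$$G_R(\check f)\le G_R(f_\circ)\le G_R(g)+\sum_{X^+}\ln(g/f_\circ).$$
The summands are nonnegative. Dropping the restriction to $R$ and using (F4), we see that the sum has expectation at most $M\alpha$.

Now take $u=\phi_{f^*}/\phi_g$ and $v=(g+t)/(f^*+t)$ in (3). The products multiply to $e^{G_R(g)}$. Since $f^*\le4g$ and $g$ lies between $f_\circ$ and $f^*$,
$$f^*(u-1)+t(v-1)=\frac{t(f^*-g)^2}{g(f^*+t)}\le9(\sqrt{f^*}-\sqrt g)^2\le9\kappa(f^*,f_\circ).$$
Also $t|v-1|\le|g-f^*|\le1$, so (F3) with $\omega=1$ gives $t|p_0-p||v-1|\le4p\,\kappa(f^*,f_\circ)+2\Delta^2$. Thus $\mathbb E\exp(G_R(g)-13M\alpha-2Mh_0)\le1$ for each fixed $R$. By (F1),
$$\mathbb EG_R(\check f)\le14M\alpha+2M\epsilon_0+d.\tag{5}$$

The map $y\mapsto y/\sqrt{y^2+t}$ is increasing and has derivative at least $1/\sqrt{8t}$ on $[0,\sqrt t]$. Therefore $(\sqrt{f\wedge t}-\sqrt{f^*\wedge t})^2\le8A_f$. Combining this with (4) and (5) proves the lemma. ∎

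**Lemma A.4 (Maximum Likelihood; standard).** *Let $\mu$ be a density. If $\hat q\in\mathcal P$ maximizes the likelihood of a sample of intensity $M\mu$, then $\mathbb EH^2(\hat q,\mu)\le\min_{q\in\mathcal P}\mathrm{KL}(\mu\|q)+2d/M$.*

*Proof.* By (F2), $Y_q=\frac12\sum\ln(q/\mu)+\frac M2H^2(q,\mu)$ satisfies $\mathbb Ee^{Y_q}\le1$. Apply (F1), and note that $\mathbb E\sum\ln(\mu/\hat q)\le M\,\mathrm{KL}(\mu\|q)$ for every $q\in\mathcal P$. ∎

### A.2 Proof of Theorem 3.1

We use only two properties of the pilot. It lies in a fixed set of at most $e^d$ functions, and $\mathbb E\nu\lesssim\epsilon$ by Lemma A.2.

*Error.* Outside $R$ we have $\tilde f>t$, so $(\sqrt{\tilde f}-\sqrt{f^*})^2\le(\tilde f-f^*)^2/t$. On $R$ we have $\tilde f\le t$, so
$$(\sqrt{f^*}-\sqrt{f^*\wedge t})^2\le\frac{(f^*-t)_+^2}{4t}\le\frac{(f^*-\tilde f)^2}{4t}.$$
Together these give
$$\int p\Big(\sqrt{\hat f}-\sqrt{f^*}\Big)^2\le\frac\nu t+2\int_Rp\Big(\sqrt{\check f\wedge t}-\sqrt{f^*\wedge t}\Big)^2 .$$
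Lemma A.3 with $\pi=t$ and Lemma A.1 give the bound $O(\epsilon/t)$.

*Number of examples.* On $R$ we have $1-\tilde f\ge1/2$. Since $\int p(1-f^*)^2\le\gamma$,
$$p(R)\le4\int p(1-\tilde f)^2\le8(\gamma+\nu).\tag{6}$$
Also $tf^*\le\frac32t^2+\frac12(f^*-\tilde f)^2$ on $R$, so $t\int_Rpf^*\le12t^2\gamma+4\nu$.

For each fixed $R$, (F2) gives $\mathbb E\exp(|X^+|-2Nt\int_Rpf^*)\le1$. By (F1),
$$\mathbb E|X^+|\le24t^2m+8N\,\mathbb E\nu+d .$$
Moreover $\mathbb E|X^-|=t^2N\,\mathbb Ep_0(R)$, and $p_0(R)\le2p(R)+2h_0$. Both expected counts are $O(t^2m+N\epsilon)$.

*Pilot alone.* Take $t=1/2$ in the definition of $R$. By Cauchy–Schwarz and (6),
$$\int p\Big(\sqrt{\tilde f}-\sqrt{f^*}\Big)^2\le\int_Rp|\tilde f-f^*|+2\nu\le\sqrt{8(\gamma+\nu)\nu}+2\nu .$$
Take expectations and apply Lemma A.1.

*Retain Error.* Raising the tilt to at least $1/N$ changes its square root by at most $N^{-1/2}$, so the Hellinger bounds persist. When $p_0=p$, it also ensures $p_r/\hat p_r\le2N$.

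For $0\le x\le2N$ we have $\kappa(x,1)\le(9+4\ln(2N))(\sqrt x-1)^2$. For $x\le4$ this follows from $\kappa(x,1)\le(x-1)^2$. For $x>4$ it follows from $\kappa(x,1)\le x\ln x$ and $x\le4(\sqrt x-1)^2$. Put $x=p_r/\hat p_r$ and integrate against $\hat p_r$. ∎

### A.3 Proof of Theorem 3.2

*(a)* We have $\ln|\mathcal F_{\mathcal P}|\le2d$, so it suffices to bound $\alpha$. Fix $q,q'\in\mathcal P$ with $\mathrm{KL}(p_r\|q)<\infty$. Put $r=pf^*$, $r'=(1-\gamma)q$ and $w=r'\vee q'$. Then $f=r'/w$ belongs to $\mathcal F_{\mathcal P}$.

The quantity $p\,\kappa(f^*,f)$ is finite almost everywhere, and vanishes almost everywhere on $\{pw=0\}$. Elsewhere,
$$p\,\kappa(f^*,f)=\kappa(r,r')+r\ln\frac wp+f(p-w)\le\kappa(r,r')+(f^*-f)(w-p).$$
If $w>q'$, then $f=1\ge f^*$. So in all cases the last term is at most $(f^*-f)(q'-p)$. By (F3) with $\omega=1/8$ and (F4), this is at most $\frac12p\,\kappa(f^*,f)+9(\sqrt{q'}-\sqrt p)^2$. Rearranging and integrating,
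$$\alpha\le2\,\mathrm{KL}(p_r\|q)+18H^2(q',p).$$
Since $p_0\in\mathcal P$, we have $\min_{q'}H^2(q',p)\le\epsilon_0$. Now apply Theorem 3.1.

*(b)* The pilot (2) lies in a fixed set of at most $e^{2d}$ functions. We have $p_0(1-\tilde f)=p_0\wedge\gamma\hat p_f$ and $p(1-f^*)=p\wedge\gamma p_f$. Hence
$$\sqrt p\,\Big|\sqrt{1-\tilde f}-\sqrt{1-f^*}\Big|\le2\Delta+\sqrt\gamma\,\big|\sqrt{\hat p_f}-\sqrt{p_f}\big| .$$
By (F4), $\nu\le32h_0+8\gamma H^2(\hat p_f,p_f)$. Lemma A.4 with $M=m$ gives $\mathbb E\nu\lesssim\epsilon$, so the argument of Section A.2 applies. The examples used are $\mathcal D_f$, $X^+$ and Poisson$(2t^2m)$ draws from $\hat p_f$. ∎

### A.4 Proof of Theorem 3.3

**Upper bound.** Here $\epsilon\le2d/N$. If $s\ge\tau N$, apply Lemma A.3 to the replay sample with $R=\mathcal Z$, $t=1$ and $\pi=s/N$. With Lemma A.1, this gives error $O(d/s)$.

Otherwise, let $C_1(t^2m+2d)$ bound the expected number of examples retrieved by RTT, with $C_1\ge1$. If $n\ge4C_1d$, choose $t=\frac12\wedge\sqrt{n/(2C_1m)}$. The budget is met and $t\gtrsim\tau$, so the error is $O(d/(\tau N))$. If $n<4C_1d$, the pilot alone has error $O(\sqrt{md}/N)=O(d/(\tau N))$.

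**Lower bound.** We place many possible requests in one dataset and run the unlearner on all of them. Success on most requests is so unlikely that we can afford a union bound over the stored message.

*Step 1: The instances.* Set
$$T=\Big\lfloor\frac1{2\gamma}\Big\rfloor,\quad k=\Big\lfloor\frac d2\Big\rfloor,\quad\rho=\frac\tau2,\quad B=\tau(s+\tau N),\quad\eta^2=\frac d{2560\gamma B}.$$
The hypotheses give $N\ge1024$, $T\le N$ and $Tk\ge d/(16\gamma)$. Since $\gamma B\ge\tau^2m\ge d$, we have $\eta<1/4$.

Let $\mathcal Z=([T]\times[k]\times\{\pm1\})\cup\{\star\}$, and call the first coordinate the *topic*. The density $p$ gives each topic mass $\gamma/(1-\rho)\le2\gamma$, spread uniformly, and puts the remaining mass on $\star$. For $i\in[T]$ and $\theta\in\{\pm1\}^k$, define
$$f_{i,\theta}(i,j,b)=\rho(1+\eta b\theta_j),\qquad f_{i,\theta}=1\text{ outside topic }i .$$
Each of these has forget mass exactly $\gamma$. Their number satisfies $3T2^k\le e^d$. The mixture $p=p_0$ is the same in every instance.

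From an output $\hat p_r$, estimate $\theta_j$ by the sign of $\hat p_r(i,j,1)-\hat p_r(i,j,-1)$, breaking ties arbitrarily. The two true masses are $x(1\pm\eta)$ with $x\ge\gamma\rho/(2k)$. A wrong sign therefore contributes at least
$$\frac x2\big(\sqrt{1+\eta}-\sqrt{1-\eta}\big)^2\ge\frac{x\eta^2}2\ge\frac{\gamma\rho\eta^2}{4k}\tag{7}$$
to $H^2(\hat p_r,p_r)$.

*Step 2: Coupling the requests.* Draw $\Theta\in\{\pm1\}^{T\times k}$ uniformly, and put $\xi(i,j,b)=b\Theta_{ij}$. Draw $Z_1,\dots,Z_N\sim p$ and compute the stored message $W$. Independently mark each example $z\ne\star$ as *hidden* with probability $\rho(1+\eta\xi(z))$. All other examples are *visible*.

Request $i$ deletes the visible examples of topic $i$. Together with the dataset and $W$, it has exactly the law of the instance $f_{i,\Theta_i}$. Run the unlearner on each request in turn, with one shared set of replay coins and fresh retrieval coins. Let $\hat\Theta$ collect the sign estimates.

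Call a hidden example *exposed* once some run has received it, and let $K$ be the number exposed. Then
$$\mathbb EK\le s\rho+\min\{Tn,N\rho\}\le B/2 .$$
Indeed, $Tn\le\tau^2N/2$ if $\tau<1$, and $N\rho=\tau^2N/2$ if $\tau=1$. Thus $\mathbb P(K>2B)\le1/4$.

Let $E$ be the event that all runs halt, $K\le2B$, and $\hat\Theta$ has at most $Tk/4$ wrong signs. We will show that $\mathbb P(E)\le1/4$.

*Step 3: Removing the message.* Let $E_w$ be the same event when every run is given a fixed string $w$ in place of $W$. A run whose behavior is undefined counts as not halting. Then $E\subseteq\bigcup_wE_w$.

Let $\mathbb Q$ be the experiment in which the dataset size is Poisson$(N)$. That size equals $N$ with probability at least $1/(e\sqrt N)$, so
$$\mathbb P(E)\le e\sqrt N\,e^{d/(1024\gamma)}\max_w\mathbb Q(E_w).\tag{8}$$

*Step 4: The likelihood ratio.* Fix $w$. A simulator that knows all visible examples can carry out every run. It flips the coins for visible and already exposed examples itself, and applies each filter to the unexposed hidden examples. The first filter is the constant $s/N$.

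Let $\lambda=Np(z)$, which is the same for all $z\neq\star$. Under $\mathbb Q$ and given $\Theta$, the visible and hidden counts at these points are independent Poisson variables. Their means are
$$\lambda(1-\rho)(1-\eta'\xi(z))\quad\text{and}\quad\lambda\rho(1+\eta\xi(z)),\qquad\text{where }\eta'=\frac{\rho\eta}{1-\rho}\le\tau\eta .$$
Let $\mathbb Q_0$ be the experiment with the same simulator but with $\eta=\eta'=0$ in these means. Under $\mathbb Q_0$, the simulator's transcript is independent of $\Theta$. Given $\Theta$, the likelihood ratio of the transcript factors as $V\Lambda_\eta$, where $V$ accounts for the visible counts. The Poisson second-moment formula gives
$$\mathbb E_0[V^2\mid\Theta]=\exp\Big(\sum_{z\ne\star}\lambda(1-\rho)\eta'^2\Big)\le e^{N\tau^2\eta^2}\le e^{\eta^2B}.$$

By Poisson thinning, given the past, a filter $a$ exposes independent Poisson counts with means $\lambda\rho(1+\eta\xi(z))\,a(z)\prod_{a'}(1-a'(z))$. The product runs over all earlier filters. Hence
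$$\Lambda_\eta=e^{-\eta\Gamma}\prod_{z\text{ exposed}}(1+\eta\xi(z)),$$
where $\Gamma$ is a function of the transcript and $\Theta$ that does not involve $\eta$. Since $(1+\eta\xi)^2\le(1+2\eta\xi)(1+2\eta^2)$ for $\eta\le1/4$,
$$\Lambda_\eta^2\le e^{2\eta^2K}\Lambda_{2\eta}.$$
Under $\mathbb Q_0$, given $\Theta$ and the visible counts, $\Lambda_{2\eta}$ is a likelihood-ratio martingale along the sequence of filters. By Fatou's lemma, its expectation on the event that all runs halt is at most one. Therefore
$$\mathbb E_0[V^2\Lambda_\eta^2\mathbf 1_{E_w}]\le e^{5\eta^2B}.$$

*Step 5: Conclusion.* Under $\mathbb Q_0$, the estimate $\hat\Theta$ is independent of $\Theta$. Hoeffding's inequality gives $\mathbb Q_0(E_w)\le e^{-Tk/8}$. By Cauchy–Schwarz,
$$\mathbb Q(E_w)\le\exp\Big(\frac52\eta^2B-\frac{Tk}{16}\Big)\le\exp\Big(\frac d{1024\gamma}-\frac d{256\gamma}\Big).$$
Substituting in (8) gives $\mathbb P(E)\le e\sqrt N\,e^{-d/(512\gamma)}\le eN^{-7/2}\le1/4$.

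So with probability at least $1/2$, more than $Tk/4$ signs are wrong. By (7), the risk averaged over $i$ and $\Theta$ is at least
$$\frac1T\cdot\frac{Tk}8\cdot\frac{\gamma\rho\eta^2}{4k}=\frac{d}{163840\,(s+\tau N)} .\qquad∎$$

### A.5 Proof of Theorem 3.4

**Upper bound.** Maximum likelihood on the output of the constant filter $n/N$ uses only $\mathcal D_r$. It is $0$-certified and has error $O(d/n)$ by Lemma A.4.

For the other bound, let $\Pi$ be the orthogonal projection of $L^2$ onto the span of $\{\sqrt q:q\in\mathcal P\}$. Let $G$ be a standard Gaussian vector in this span. For a density $\mu$, let $\mathrm{Rd}(\mu)$ be the $q\in\mathcal P$ whose square root is nearest to $\Pi\sqrt\mu+\sigma G$. By Pinsker's inequality, the laws of $\mathrm{Rd}(\mu)$ and $\mathrm{Rd}(\mu')$ are within total variation $H(\mu,\mu')/(2\sigma)$.

Let $\hat p_r$ be the estimate of Theorem 3.2(a) with $t=1/2$. It retrieves $O(m)$ examples in expectation, which fixes $C$. Let $\bar q$ maximize the likelihood of $\mathcal D_r$. Set $\hat q=\mathrm{Rd}(\hat p_r)$ and $\mathcal A(\mathcal D_r)=\mathrm{Rd}(\bar q)$. We have $\mathbb EH(\hat p_r,\bar q)\lesssim\sqrt{d/N}$. Conditioning on the data, $p_0$ and $\hat p_r$ shows that a choice $\sigma\asymp\beta^{-1}\sqrt{d/N}$ gives the certificate.

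For accuracy, put $x_q=\sqrt q-\sqrt{p_r}$ and $Y_q=2\sigma\langle x_q,G\rangle-\frac14\|x_q\|^2$. Since $p_r\in\mathcal P$, the nearest-point property gives
$$\|x_{\hat q}\|^2\le2\big\langle x_{\hat q},\sqrt{\hat p_r}-\sqrt{p_r}+\sigma G\big\rangle\le\tfrac12\|x_{\hat q}\|^2+4H^2(\hat p_r,p_r)+Y_{\hat q}.$$
Also $\mathbb Ee^{Y_q/(8\sigma^2)}=1$. By (F1),
$$\mathbb EH^2(\hat q,p_r)\le8\,\mathbb EH^2(\hat p_r,p_r)+16\sigma^2d\lesssim\frac{d^2}{\beta^2N}.$$

**Lower bound.** Let $k=\lfloor d\rfloor$ and $\mathcal Z=[k]\times\{\pm1\}$. Let $\mathcal P$ consist of the densities
$$q_\theta(j,b)=\frac{1+\eta b\theta_j}{2k},\quad\theta\in\{\pm1\}^k,\qquad\eta^2=\min\Big\{\frac{kd}{2N},\ \frac k{400(m+n)}\Big\}.$$
Then $\eta\le1/20$. Let $\theta^j$ be $\theta$ with coordinate $j$ flipped, so that $H^2(q_\theta,q_{\theta^j})\le2\eta^2/k\le d/N$.

Let $Q_{\theta,\vartheta}$ be the law of the output when $p_r=p_f=q_\theta$ and $p_0=q_\vartheta$. This instance is admissible if $\theta$ and $\vartheta$ differ in at most one coordinate. The law of $\mathcal A(\mathcal D_r)$ does not depend on $\vartheta$, so certification implies
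$$\mathrm{TV}(Q_{\theta^j,\theta},Q_{\theta^j,\theta^j})\le2\beta\le1/4.\tag{9}$$

We next compare $Q_{\theta,\theta}$ with $Q_{\theta^j,\theta}$. Reveal the first coordinate of every example and the position of every example returned. Regard the forget set as the result of an initial constant filter $\gamma$. Given the past, the examples not yet returned are independent. Only those with first coordinate $j$ have different conditional laws $\mu,\mu'$ in the two experiments, and
$$\Big|\frac{d\mu'}{d\mu}-1\Big|\le\Big(\frac{1+\eta}{1-\eta}\Big)^2-1\le5\eta .$$

A filter $a$ returns such an example with probability $\bar a=\int a\,d\mu$, and $|\int a\,d(\mu'-\mu)|\le5\eta\min\{\bar a,1-\bar a\}$. The outcome is either the example or the fact that it was not returned. Its likelihood ratio $\ell$ therefore satisfies $\mathbb E(\ell-1)^2\le50\eta^2\bar a$ and $\ell\ge1/2$. Since $\ell-1-\ln\ell\le(\ell-1)^2$ for $\ell\ge1/2$, the KL divergence of the outcome is at most $50\eta^2\bar a$.

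Apply the chain rule over examples and filters, and then sum over $j$:
$$\sum_j\mathrm{KL}(Q_{\theta,\theta}\|Q_{\theta^j,\theta})\le50\eta^2(m+n)\le k/8 .$$
By Pinsker's inequality and (9), the average over $j$ of $\mathrm{TV}(Q_{\theta,\theta},Q_{\theta^j,\theta^j})$ is at most $1/2$. For uniform $\theta$, the signs read from the output thus contain at least $k/4$ errors in expectation. As in (7), each costs at least $\eta^2/(4k)$. The risk is at least $\eta^2/16\gtrsim\min\{d^2/N,\ d/n\}$. ∎
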